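\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bm}
\newtheorem{result}{Result}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\off}{\mathrm{off}}
\title{Maneuvers That Hide a Steering Bias in the LiDAR Extrinsics\\[0.4em]\large Technical Report}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This technical report asks whether a bicycle-model vehicle can move so that its steering bias is exactly interchangeable with an error in its LiDAR extrinsics. Speed and steering are recorded throughout a maneuver, and the LiDAR reports only the relative pose between its ends. The bias is constant and smaller than the steering limit, the true steering angle stays below $90^\circ$, and speed is measured at a chassis point that moves forward whenever the vehicle does. A maneuver is called blind if a nonzero reading is consistent with infinitely many biases. Blind maneuvers exist if and only if speed is measured at the steered wheel or at its mirror image behind the rear axle. In that case they are classified by the mean value property of the Helmholtz equation, and the least number of gear changes is three, however small the steering limit. For every other measuring point, including the usual rear-axle center, hiding the bias to accuracy $\varepsilon$ during a unit translation takes a driving distance of order exactly $\log(1/\varepsilon)$.
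\end{abstract}

\section{Introduction}
When a steering bias and a sensor mounting are estimated from the same relative poses, an error in one may be absorbed by the other. Mishra~\cite{mishra} studied this coupling for the bicycle model underlying the filter of~\cite{ekf}, and found that a straight segment together with an arc gives a full-rank observability matrix. That test differentiates the LiDAR output, so it presumes that the output is available along the motion. If poses are compared only at keyframes, the effect of the bias on one part of a maneuver can cancel its effect on another. This raises the question of whether the cancellation can be exact over a whole interval of biases.

This report answers the question for arbitrary speed and steering histories within the operating range~\eqref{eq:range}. The answer depends on where the speed is measured. With the rear-axle speed of~\cite{mishra}, every nonzero reading leaves only finitely many biases, but the ambiguity can be made exact up to an error exponentially small in the distance driven. With the speed of the steered wheel, as on a front-driven tricycle, there is a four-stroke maneuver whose nonzero reading depends on the four calibration parameters only through $\theta_\off-\sin b$, where $\theta_\off$ is the LiDAR yaw and $b$ the bias. Such a vehicle can also be shifted sideways by any prescribed distance, exactly and in open loop, without knowing its bias.

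Joint calibration from relative poses was treated by Censi et al.~\cite{censi} for differential drives and by Kallasi et al.~\cite{kallasi} for tricycles on constant-curvature paths. The closest control result is that of Becker and Bretl~\cite{becker}, who steer a unicycle with an unknown speed scale approximately to any position. For a steering bias, the present analysis determines the optimal order of the cost of approximation and the cases in which no approximation is needed. The exact maneuvers are related to the Helmholtz quadrature domains of Kow, Larson, Salo and Shahgholian~\cite{klss}, for which Gardiner and Sj\"odin~\cite{gs} proved a Hele-Shaw type law. Their construction is guided by the persistence of acute corners in Hele-Shaw flow~\cite{klv,sakai}. The connection of these subjects with steering calibration appears to be new.

The report first writes the scan-to-scan measurement for a general measuring point. It then treats the points at which the bias cannot be hidden, classifies the blind maneuvers at the steered wheel, and determines how many gear changes they require.

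\section{Problem Setup and Scan-to-Scan Measurement}
Lengths are measured in wheelbases, so $L=1$, and the plane is identified with $\mathbb C$. The signed speed $u$ is measured at a chassis point $P\in\mathbb C$. Thus $P=0$ is the rear-axle center, $P=1$ is the steered wheel, and an imaginary $P$ lies on the rear axle. The steering reading and the constant bias satisfy $|\delta_m|\le\delta_{\max}$ and $b\in B=[-b_{\max},b_{\max}]$. Throughout,
\begin{equation}\label{eq:range}
0<b_{\max}<\delta_{\max},\qquad
\delta_{\max}+b_{\max}<\tfrac\pi2,\qquad
|\Im P|\tan(\delta_{\max}+b_{\max})<1 .
\end{equation}
The last condition says that $P$ moves forward whenever the vehicle does.

Shorthands:
\[
\alpha=\delta_m-b,\qquad N=|\cos\alpha+iP\sin\alpha|,\qquad
a=\frac{\cos\alpha}{N},\qquad \omega=\frac{\sin\alpha}{N}.
\]

If $v$ is the rear-axle speed, the body-frame velocity of $P$ is $v(1+iP\tan\alpha)$, so $v=ua$. In the frame of the first scan, the bicycle model is
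\begin{equation}\label{eq:model}
\dot z=u\,a(\alpha)\,e^{i\theta},\qquad \dot\theta=u\,\omega(\alpha),\qquad z(0)=\theta(0)=0 .
\end{equation}
For $P=0$ this is the model of~\cite{mishra}.

A \emph{maneuver} is an integrable $u$ and a measurable $\delta_m$ on an interval $[0,T]$. Its length is $\ell=\int|u|\,dt$. It has at most $n$ \emph{gear changes} if $[0,T]$ splits into $n+1$ intervals, called strokes, on each of which $u\ge0$ or $u\le0$. The final position $Z(b)=z(T)$ and heading $\Theta(b)=\theta(T)$ are real-analytic near $B$. The LiDAR measurement of~\cite{mishra} becomes
\begin{equation}\label{eq:h}
h_x+ih_y=e^{i\theta_\off}Z+(1-e^{i\Theta})(x_\off+iy_\off),\qquad h_\theta=\Theta .
\end{equation}
The heading may be read either as a real number or modulo $2\pi$.

A maneuver is \emph{blind} if some reading $h\ne0$ is produced by infinitely many $b\in B$, each with its own extrinsics. The zero reading is excluded because any retraced path produces it. For a blind maneuver the bounded analytic function $\Theta$ takes one value infinitely often. Applying the same reasoning to $|Z|^2$ gives
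\begin{equation}\label{eq:reduce}
\Theta\text{ is constant, and if }\Theta\equiv0\text{ then }|Z|\text{ is a positive constant.}
\end{equation}
Conversely, a maneuver with $\Theta\equiv0$ and constant $|Z|>0$ is blind.

A maneuver is \emph{$\varepsilon$-blind} if
\[
|\Theta(b)|\le\varepsilon,\qquad \bigl||Z(b)|-1\bigr|\le\varepsilon\qquad\text{for all }b\in B .
\]
Every bias then explains a unit translation to within $\varepsilon$, with suitable extrinsics. Let $\ell_P(\varepsilon)$ be the infimum of the lengths of such maneuvers.

\section{Scan-to-Scan Observability Analysis}
We now examine~\eqref{eq:h} as a function of $b$. Constants denoted by $C$ may depend on $P$, $\delta_{\max}$ and $b_{\max}$, and may change from line to line.

\subsection*{1) Rear-Axle and General Odometry: $P\neq\pm1$}
\begin{result}\label{r:never}
If $P\ne\pm1$, no maneuver is blind. Moreover, $\ell_P(\varepsilon)\ge C^{-1}\log(1/\varepsilon)$ for all sufficiently small $\varepsilon$.
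\end{result}

\begin{proof}
The bias is continued to imaginary infinity, where the steering input has no effect. Put $\zeta=e^{-ib}$ and $\eta=e^{i\alpha}=e^{i\delta_m}\zeta$. Then
\[
a=\frac{1+\eta^2}{\sqrt{\Pi(\eta)}},\qquad \omega=\frac{i(1-\eta^2)}{\sqrt{\Pi(\eta)}},
\]
with $\sqrt\Pi=2\eta N$ and
\[
\Pi(\eta)=\bigl[(1+P)\eta^2+1-P\bigr]\bigl[(1-\bar P)\eta^2+1+\bar P\bigr].
\]
At a root of $\Pi$, the number $\eta^2$ equals $(P-1)/(P+1)$ or the reciprocal of its conjugate. The roots are therefore nonzero and lie on one line through $0$. They lie on the unit circle exactly when $\Re P=0$. Hence the compact set
\[
\mathcal S=\{\zeta:\ \Pi(e^{i\delta}\zeta)=0\text{ for some }|\delta|\le\delta_{\max}\}
\]
omits $0$ and lies in two opposite sectors of opening $2\delta_{\max}<\pi$.

Choose an arc of the unit circle and a radius ending on it, both disjoint from $\mathcal S$, as follows.
\begin{itemize}
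\item If $\Re P\ne0$, take the arc $\{e^{-ib}:-b_{\max}\le b\le\pi\}$ and a radius in a direction outside the two sectors.
\item If $\Re P=0$, take the arc $\{e^{-ib}:b\in B\}$, on which $N>0$ by~\eqref{eq:range}, and the radius $[0,1]$.
\end{itemize}
Let $\mathcal N$ be a bounded simply connected neighborhood of their union whose closure misses $\mathcal S$. The square root extends continuously to $[-\delta_{\max},\delta_{\max}]\times\mathcal N$. It is holomorphic in $\zeta$ and equals $2\eta N$ along the arc. Consequently $\Theta$, $Z$ and $Z^*=\int ua\,e^{-i\theta}dt$ extend holomorphically to $\mathcal N$. On the arc $Z^*=\bar Z$, and on $\mathcal N$
\begin{equation}\label{eq:growth}
|\Theta|\le C\ell,\qquad |ZZ^*|\le Ce^{C\ell}.
\end{equation}

At $\zeta=0$ the square root is continuous in $\delta_m$ and has constant square, so it is constant. Thus $a=a_0$ and $\omega=ia_0$ there, where $a_0^{-2}=(1-P)(1+\bar P)$. With $S=\int u\,dt$, integration of~\eqref{eq:model} gives
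\begin{equation}\label{eq:inf}
\Theta\big|_{\zeta=0}=ia_0S,\qquad
ZZ^*\big|_{\zeta=0}=(1-e^{-a_0S})(e^{a_0S}-1).
\end{equation}

Suppose the maneuver is blind. By~\eqref{eq:reduce}, $\Theta$ is a real constant on $\mathcal N$. If $\Re P\neq0$, then $\omega(\alpha-\pi)=-\omega(\alpha)$, so comparing $b=0$ with $b=\pi$ shows that the constant is zero. If $\Re P=0$, then $ia_0=\pm i/(1-P)$ is not real, so $ia_0S$ is real only for $S=0$. In both cases $\Theta\equiv0$ and $S=0$. Now $ZZ^*$ is a positive constant by~\eqref{eq:reduce} and vanishes at $\zeta=0$ by~\eqref{eq:inf}, a contradiction.

For the length bound, we use the two-constants theorem. It provides $\nu\in(0,1)$ such that every bounded holomorphic $F$ on $\mathcal N$ satisfies
\[
|F(0)|\le\Bigl(\max_{b\in B}|F(e^{-ib})|\Bigr)^{\nu}\Bigl(\sup_{\mathcal N}|F|\Bigr)^{1-\nu}.
\]
For an $\varepsilon$-blind maneuver with $\varepsilon\le1$, the choice $F=\Theta$ gives $|S|\le C\varepsilon^\nu e^{C\ell}$. Since $|S|\le\ell$, the second quantity in~\eqref{eq:inf} is then also bounded by $C\varepsilon^\nu e^{C\ell}$. The choice $F=ZZ^*-1$ shows that it is within $C\varepsilon^\nu e^{C\ell}$ of $1$. Hence $1\le C\varepsilon^\nu e^{C\ell}$.
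\end{proof}

For these measuring points, one nonzero reading in a data set therefore reduces the bias to finitely many values, whatever the extrinsics and the inputs.

\subsection*{2) Nearly Blind Motion: $\delta_m\in\{0,\delta_{\max}\}$}
\begin{result}\label{r:log}
Fix $P$ and a target $z_*\in\mathbb C$. For $0<\varepsilon<\frac12$ there is a maneuver of length $O(\log(1/\varepsilon))$, made of finitely many segments with $\delta_m\in\{0,\delta_{\max}\}$, such that $\Theta=0$ and $|Z-z_*|\le\varepsilon$ on $B$. In particular,
\[
\ell_P(\varepsilon)\asymp\log(1/\varepsilon)\qquad(\varepsilon\to0,\ P\neq\pm1).
\]
\end{result}

\begin{proof}
Write $\hat f(k)=\int f(s)e^{iks}ds$. Let $n\ge1$ be a parameter, on which no constant below depends, and put
\[
\Gamma_r(s)=(1+s^2)^{-1}e^{-s^2/(rn)}.
\]

\emph{Displacement of a loop.} Let the indices $1$ and $2$ refer to the settings $\delta_m=\delta_{\max}$ and $\delta_m=0$. Let $s_1,s_2$ be the signed distances accumulated at each setting. A closed staircase from the origin of the $(s_1,s_2)$-plane is a maneuver with $\Theta=0$ and
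\[
Z=\oint e^{i(\omega_1s_1+\omega_2s_2)}(a_1\,ds_1+a_2\,ds_2).
\]
Given a real step function $f$ supported in $[-n,n]$, follow the $s_1$-axis to $n$, return along the graph of $f$ to $-n$, and follow the axis back to $0$. The length is $4n$ plus the total variation of $f$. Green's formula gives
\begin{equation}\label{eq:series}
Z=A\Bigl(\hat f(k)+\sum_{j\ge2}m_j\widehat{f^j}(k)\Bigr),\qquad k=\omega_1,
\end{equation}
where
\[
A=i(\omega_1a_2-\omega_2a_1)=\frac{i\sin\delta_{\max}}{N_1N_2}\ne0,\qquad
m_j=\frac{(i\omega_2)^{j-1}}{j!}.
\]
By~\eqref{eq:range}, $\omega'=(\cos\alpha-\Im P\,\sin\alpha)/N^3>0$. Thus $b\mapsto k$ maps $B$ onto a compact interval $I\subset(0,\infty)$ and has an analytic inverse. Put $m_1=z_*/A$. All the $m_j$ are holomorphic functions of $k$ on one complex neighborhood $\mathcal U$ of $I$, and their supremum norms there satisfy $\sum_j j\|m_j\|<\infty$.

\emph{Localized kernels.} There is $\sigma>0$ such that, for each bounded holomorphic $m$ on $\mathcal U$, some real Lipschitz function $K$ satisfies
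\begin{equation}\label{eq:kernel}
|K|\le C\|m\|\Gamma_4,\qquad |K'|\le C\|m\|,\qquad
\max_I|\hat K-m|\le C\|m\|e^{-\sigma n}.
\end{equation}
To see this, assume $\|m\|=1$. Choose $d>0$ so that the closed $5d$-neighborhood $J$ of $I$ in $\mathbb R$ lies in $(0,\infty)$ and $J+i[-d,d]\subset\mathcal U$. Let $\chi_1$ be a smooth cutoff equal to $1$ within $2d$ of $I$ and to $0$ beyond $3d$. Let $\chi_2\in C_c^\infty(\mathcal U\cap(0,\infty))$ equal $1$ on $J$. The entire function
\[
E(k)=\sqrt{n/\pi}\int\chi_1(k')e^{-n(k-k')^2}dk'
\]
is within $e^{-4nd^2}$ of $1$ on $I$. For real $k,\tau$, the values of $E$, $E'$ and $E''$ at $k+i\tau$ are bounded by $Ce^{n\tau^2}$, with an additional factor $e^{-4nd^2}$ when $k$ is not interior to $J$. Define $K_0$ by $\hat K_0=\chi_2mE$. Then $|K_0'|\le C$ and
\[
2\pi(1+s^2)K_0(s)=\int(1-\partial_k^2)(\chi_2mE)\,e^{-iks}\,dk .
\]
Shift the part of the contour over $J$ to height $\tau=-\operatorname{sign}(s)\min(|s|/(2n),d)$. The shifted segment contributes at most $Ce^{n\tau^2+\tau s}\le Ce^{-n\tau^2}$, and all other parts at most $Ce^{-3nd^2}$. Hence
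\[
(1+s^2)|K_0(s)|\le C\exp\bigl(-\min(s^2/(4n),\,nd^2)\bigr).
\]
Since $\hat K_0$ vanishes on the negative axis, $2\Re K_0$ has transform $mE$ on $I$. Multiply $2\Re K_0$ by the piecewise linear cutoff equal to $1$ for $|s|\le nd$ and to $0$ for $|s|\ge2nd$. This gives~\eqref{eq:kernel} with $\sigma=d^2/4$.

\emph{Choice of the profile.} Let $K_j$ be the kernel of $m_j$. For a positive integer $M$, consider the equation
\[
f=\mathbf 1_{[-n,n]}F,\qquad F=\frac{K_1}{M}-\sum_{j\ge2}K_j*f^j,
\]
in the norm $\|f\|=\sup|f|/\Gamma_8$. We have $\Gamma_8^{\,j}\le\Gamma_4$ for $j\ge2$. We also have $\Gamma_4*\Gamma_4\le2\pi\Gamma_8$, because $t^2+(s-t)^2\ge s^2/2$. The map $f\mapsto F$ therefore has Lipschitz constant at most $C\rho$ on the ball of radius $\rho\le1$. For a small $\rho$ and a large $M$, both independent of $n$, the contraction principle gives a real solution. It satisfies $|F|\le C\Gamma_8$ and $|F'|\le C$.

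It follows that $f$ has total variation $O(n)$ and that $|\hat f-\hat F|\le Ce^{-n/8}$. By~\eqref{eq:kernel}, the right side of~\eqref{eq:series} equals $z_*/M+O(e^{-\sigma'n})$ on $I$, where $\sigma'=\min(\sigma,\frac18)$. The same estimates hold for a sufficiently fine step approximation of $f$. Run the resulting loop $M$ times, with $n$ a large multiple of $\log(1/\varepsilon)$. The last assertion follows from $z_*=1$ and Result~\ref{r:never}.
\end{proof}

\subsection*{3) Steered-Wheel Odometry: $P=\pm1$}
Here $N=1$, so $a=\cos\alpha$ and $\omega=\sin\alpha$. These functions have poles at $\zeta=0$, and the argument of case~1) no longer applies. Define the \emph{odometer curve} and a unit vector by
\[
\gamma(t)=\int_0^tu\,e^{i\delta_m}\,dt',\qquad \xi_b=(-\sin b,\cos b).
\]
The curve is computed from the encoder readings alone and differs from the path on the floor. Points of its plane are written $\bm x=(x,y)$. When $\gamma$ is closed, its winding number $w(\bm x)$ is integrable and compactly supported.

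\begin{result}\label{r:class}
Let $P=\pm1$. A maneuver is blind if and only if $\gamma$ is closed and there are $c\in\mathbb R\setminus\{0\}$ and $p\in\mathbb R^2$ such that
\begin{equation}\label{eq:mvp}
\int w(\bm x)\,e^{i\xi\cdot\bm x}\,d\bm x=c\,e^{i\xi\cdot p}\qquad\text{for every unit vector }\xi\in\mathbb R^2 .
\end{equation}
In that case $\Theta=0$ and $Z=-ic\,e^{i\xi_b\cdot p}$. No maneuver made of finitely many constant-steering segments is blind.
\end{result}

\begin{proof}
Put $X+iY=e^{-ib}\gamma$. By~\eqref{eq:model}, $\theta=Y=\xi_b\cdot\gamma$ and $\dot z=e^{iY}\dot X$. Thus $\Theta$ is constant exactly when $\gamma(T)=0$, and it is then zero. Green's formula for a closed rectifiable curve reads $\oint F\,dX=-\int w\,\partial_YF\,d\bm x$, and gives
\[
Z(b)=-iW(b),\qquad W(b)=\int w(\bm x)\,e^{i\xi_b\cdot\bm x}\,d\bm x .
\]
So~\eqref{eq:mvp} implies blindness.

Conversely, suppose $|W|=c_0>0$ on $B$. The function $W$ is entire, and $\log|W(b)|\le C_we^{|\Im b|}$ for a constant depending on $w$. For real $b$ we have $W(b+\pi)=\overline{W(b)}$. Therefore $W(b)W(b+\pi)=c_0^2$ on all of $\mathbb C$. It follows that $W=c_0e^{i\psi}$, where $\psi$ is entire and real on $\mathbb R$, and that $\psi(b)+\psi(b+\pi)$ is a constant in $2\pi\mathbb Z$. Hence $\psi$ is $2\pi$-periodic, its mean lies in $\pi\mathbb Z$, and $|\Im\psi(b)|=O(e^{|\Im b|})$.

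Write $\psi=\sum\psi_ne^{inb}$. The $n$th Fourier coefficient of $s\mapsto\Im\psi(s+i\tau)$ is $i\psi_n\sinh(n\tau)$. Letting $\tau\to\infty$ gives $\psi_n=0$ for $|n|\ge2$. Thus $\psi=\psi_0+\xi_b\cdot p$, which is~\eqref{eq:mvp} with $c=\pm c_0$.

Finally, suppose $\gamma$ is a polygon whose $j$th edge runs from $\bm x_{j-1}$ to $\bm x_j$ with steering $\delta_j$. Direct integration gives
\[
W(b)=\sum_j\cot(\delta_j-b)\bigl(e^{i\xi_b\cdot\bm x_j}-e^{i\xi_b\cdot\bm x_{j-1}}\bigr).
\]
For distinct points $\bm x$, the functions $e^{i\xi_b\cdot\bm x}$ are linearly independent over the rational functions of $e^{ib}$. Indeed, at $b=s+i\tau$ their moduli are $\exp((x\cos s+y\sin s)\sinh\tau)$, and for generic $s$ one of them dominates doubly exponentially as $\tau\to\infty$. Comparing coefficients of $e^{i\xi_b\cdot p}$ in~\eqref{eq:mvp} would express $c$ as a linear combination of functions $\cot(\delta-b)$ with distinct $|\delta|<\pi/2$. Their poles are distinct, so all coefficients vanish and $c=0$.
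\end{proof}

The reading of a blind maneuver depends on the calibration only through $\theta_\off+\xi_b\cdot p$. In the coordinates $(x_\off,y_\off,\theta_\off,b)$, the nullspace of its Jacobian is spanned by the two translational directions and
\[
v_{\mathrm{blind}}=\begin{bmatrix}0&0&p_1\cos b+p_2\sin b&1\end{bmatrix}^\top .
\]

Identity~\eqref{eq:mvp} is the mean value property, with weight $w$, for the plane-wave solutions of the Helmholtz equation $(\Delta+1)\varphi=0$. Its version with $c=0$, in which the vehicle returns to its initial pose for every bias, is the Fourier condition of the Pompeiu problem (see~\cite{klss}). A circle of radius $R$ satisfies~\eqref{eq:mvp} with $c=2\pi RJ_1(R)$, but it violates the steering limit. The last two cases determine what is possible within that limit.

\subsection*{4) At Most Two Gear Changes: $P=\pm1$}
\begin{result}\label{r:two}
Let $P=\pm1$. No maneuver with at most two gear changes is blind.
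\end{result}

The obstruction is the one behind the principle that corners scatter~\cite{bps,ss}. The last step below is a standard nondegeneracy argument for obstacle-type problems~\cite{psu}.

\begin{proof}
Suppose~\eqref{eq:mvp} holds. Join consecutive strokes of the same sign, counting the last and the first as consecutive. The closed curve $\gamma$ then consists of two graphs over one $x$-interval, traversed in opposite directions, with Lipschitz constants at most $\tan\delta_{\max}$. Let $U$ be the open set strictly between them. Then $w$ equals $1$ or $-1$ on each component of $U$ and vanishes almost everywhere else. The complement $U_e$ of the closed region between the graphs is connected, and its closure is $\mathbb R^2\setminus U$.

Let $\Psi=\frac14Y_0(|\bm x|)$, a fundamental solution of $\Delta+1$, and put
\[
\varphi=\Psi*w-c\,\Psi(\cdot-p).
\]
This function is $C^1$ away from $p$. Taking Fourier coefficients in $\xi$ in~\eqref{eq:mvp} shows that the same mean value identity holds for each $J_n(r)e^{in\vartheta}$, in polar coordinates $(r,\vartheta)$. Graf's addition theorem then gives $\varphi=0$ outside a large disc. By analyticity, $\varphi=0$ on $U_e\setminus\{p\}$. Since $|\varphi|\to\infty$ at $p$, we conclude that $p\in U$ and that $\varphi$ and $\nabla\varphi$ vanish outside $U$.

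Take a component $\Omega$ of $U$ and move the origin to its left tip, so that $\Omega\subset\{|\vartheta|\le\delta_{\max}\}$. Replace $\varphi$ by $w\varphi$ on $\Omega$ and by $0$ elsewhere. In a disc of radius $r_0<\min(1,|p|)$ about the origin, the new $\varphi$ is $C^1$ and satisfies $(\Delta+1)\varphi=1$ on $\Omega$.

Choose $1<\beta<\pi/(2\delta_{\max})$. On the part of $\Omega$ in this disc, each first derivative of $\varphi$ solves the Helmholtz equation and vanishes on $\partial\Omega$. The maximum principle holds there because $J_0(r)>0$ for $r\le1$. Comparison with a multiple of the positive solution $J_\beta(r)\cos(\beta\vartheta)$ gives $|\nabla\varphi|=O(r^\beta)$. Hence
\begin{equation}\label{eq:flat}
\varphi=O(r^{1+\beta}).
\end{equation}

Let $\rho$ be small and pick $\bm x_0\in\Omega$ with $|\bm x_0|<\rho$. On the disc $|\bm x-\bm x_0|\le\rho$, consider $\varphi-|\bm x-\bm x_0|^2/8$. In $\Omega$ its Laplacian is $\frac12-\varphi>0$, and outside $\Omega$ its gradient is nonzero. Its maximum is therefore attained on the boundary circle, so $\varphi\ge\varphi(\bm x_0)+\rho^2/8$ somewhere on that circle. As $\rho\to0$, this contradicts~\eqref{eq:flat}.
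\end{proof}

\subsection*{5) Three Gear Changes: $P=\pm1$}
\begin{result}\label{r:three}
Let $P=\pm1$. For every steering limit and every sufficiently small $c\ne0$, there is a blind maneuver with three gear changes, with steering continuous on each stroke, such that
\[
\Theta(b)=0,\qquad Z(b)=-ic\,e^{-i\sin b}.
\]
With finitely many gear changes allowed, every pair $c\ne0$, $p\in\mathbb R^2$ occurs in Result~\ref{r:class}.
\end{result}

The odometer curve runs around one thin lens and then, in the opposite sense, around a second lens with the same tips. The two lenses differ by the effect of a point source at their center.

\begin{proof}
\emph{A free boundary problem.} Let $\kappa>0$ be small. Let $\chi$ be smooth and radial, supported in $|\bm x|\le\kappa/4$, with $\int\chi\,J_0(|\bm x|)\,d\bm x=1$. Then $\int\chi\,e^{i\xi\cdot\bm x}d\bm x=1$ for every unit $\xi$. We seek a function $f=f_c$, and a function $q$ on $D=\{|x|<1,\ 0<y<f(x)\}$, such that
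\begin{equation}\label{eq:fbp}
\begin{aligned}
(\Delta+1)q&=c\,\chi_y&&\text{in }D,\\
q&=\kappa(1-x^2)&&\text{on }y=0,\\
q=0,\quad q_y-f'q_x&=-1&&\text{on }y=f(x).
\end{aligned}
\end{equation}
Map the strip $(s,t)\in\mathbb R\times[0,1]$ to this region by
\[
x=\tanh(\kappa s),\qquad r=\frac{dx}{ds}=\kappa(1-x^2),\qquad f=r\,g(s),\qquad y=tf,
\]
and write $q=rQ(s,t)$. With
\[
\mu=\frac{r_s}{r}=-2\kappa\tanh(\kappa s),\qquad
\mathsf D=\partial_s-t\Bigl(\mu+\frac{g_s}{g}\Bigr)\partial_t,
\]
we have $q_x=(\mathsf D+\mu)Q$, $q_y=Q_t/g$ and $f'=g_s+\mu g$. Problem~\eqref{eq:fbp} becomes
\begin{equation}\label{eq:strip}
\begin{aligned}
\mathsf D(\mathsf D+\mu)Q+g^{-2}Q_{tt}+r^2Q&=c\,r\,\chi_y(x,rgt),\\
\bigl(1+(g_s+\mu g)^2\bigr)Q_t(s,1)+g&=0,
\end{aligned}
\end{equation}
together with $Q(s,0)=1$ and $Q(s,1)=0$.

\emph{Solution on the strip.} Put $Q=1-t+\tilde Q$ and $g=1+\tilde g$, where $\tilde Q$ vanishes at $t=0$ and $t=1$. Both unknowns are taken in the H\"older class $C^{2,1/2}$, with norms uniform in $s$. Regard $(\mu,r^2)\in C^{1,1/2}\times C^{0,1/2}$ as parameters. Since these spaces are Banach algebras, the left sides of~\eqref{eq:strip} define a smooth map into $C^{0,1/2}\times C^{1,1/2}$ near zero. The map vanishes when the unknowns and parameters vanish, and its derivative there in the unknowns is
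\[
(\tilde Q,\tilde g)\longmapsto\bigl(V_{ss}+V_{tt},\ V_t(\cdot,1)\bigr),\qquad V=\tilde Q+t\tilde g .
\]
Here $V$ ranges over all $C^{2,1/2}$ functions with $V(\cdot,0)=0$, and $\tilde g=V(\cdot,1)$. This is the mixed Dirichlet--Neumann problem on a strip. Expansion in the modes $\sin((n+\frac12)\pi t)$ shows that it has no bounded null solution and that its Green function decays like $e^{-\pi|s|/2}$. The data therefore give a unique bounded solution, which lies in $C^{2,1/2}$ by the local Schauder estimates. So the derivative is an isomorphism.

By the implicit function theorem, for $c=0$ and all small parameters there is exactly one solution in a fixed closed ball $\mathcal B$ about zero. This solution tends to zero with the parameters, and the derivative at it is invertible. Our parameters are $O(\kappa)$. Fix $\kappa<1$ so small that the solution is interior to $\mathcal B$ and
\begin{equation}\label{eq:slope}
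\inf g>\tfrac12,\qquad \sup|f'|<\tan\delta_{\max}.
\end{equation}
The source in~\eqref{eq:strip} depends smoothly on $(c,\tilde g)$. A second application of the theorem gives, for all small $c$, a solution in $\mathcal B$ that satisfies~\eqref{eq:slope}.

The slope $f'$ has limits at the tips. Indeed, any sequence of translates of the solution toward $s=\pm\infty$ has a subsequence converging locally in $C^2$. The limit lies in $\mathcal B$ and solves the source-free problem with $\mu=\mp2\kappa$ and $r=0$. By uniqueness it is independent of $s$ and of the subsequence. Hence $g$ converges, $g_s\to0$, and $f_c\in C^1[-1,1]$ with $f_c(\pm1)=0$.

\emph{The mean value identity.} For a unit vector $\xi=(\xi_1,\xi_2)$, let
\[
G(x,y)=e^{i\xi_1x}\int_0^y\cos(\xi_2y')\,dy' .
\]
Then $(\Delta+1)G=0$ and $G(x,0)=0$. Apply Green's identity to $G$ and $q$ on $D$. The tips contribute nothing, because $q$ and $\nabla q$ are bounded. By~\eqref{eq:fbp},
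\[
c\int_DG\,\chi_y\,d\bm x=-\int_{-1}^1G(x,f_c(x))\,dx+\kappa\int_{-1}^1(1-x^2)e^{i\xi_1x}dx .
\]
By~\eqref{eq:slope}, the support of $\chi$ lies in $\{|y|<f_c(x)\}$. The left side is therefore $-c\int_{y>0}G_y\,\chi\,d\bm x=-c/2$, and
\begin{equation}\label{eq:lens}
\int_{|y|<f_c(x)}e^{i\xi\cdot\bm x}\,d\bm x
=2\int_{-1}^1G(x,f_c(x))\,dx
=c+2\kappa\int_{-1}^1(1-x^2)e^{i\xi_1x}dx .
\end{equation}
The last integral does not depend on $c$.

\emph{The maneuver.} Starting at $(-1,0)$, let the odometer curve run forward along $y=-f_c$, backward along $y=f_c$, forward along $y=f_0$, and backward along $y=-f_0$. On each stroke $\delta_m$ is the arctangent of the slope, which is admissible by~\eqref{eq:slope}. The winding number is
\[
w=\mathbf 1_{\{|y|<f_c\}}-\mathbf 1_{\{|y|<f_0\}} .
\]
Subtract the two instances of~\eqref{eq:lens} and move the starting point to the origin. This gives~\eqref{eq:mvp} with $p=(1,0)$, and hence the stated $Z$.

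For general $(c,p)$, first lead the odometer curve to $p-(1,0)$ by two segments with $\delta_m=0$ and $\delta_m=\delta_{\max}$. Run the loop with constant $c/M$ a total of $M$ times, where $M$ is large, and then retrace the two segments.
\end{proof}

The reading of the four-stroke maneuver is
\[
h_x+ih_y=-ic\,e^{i(\theta_\off-\sin b)},\qquad h_\theta=0,
\]
so \emph{every change of steering bias is canceled exactly by a change of LiDAR yaw}. Taking $p=0$ instead gives $Z=-ic$ for every bias, and in particular $\ell_{\pm1}(\varepsilon)$ stays bounded as $\varepsilon\to0$.

Conversely, a maneuver whose final pose is nonzero and independent of $b$ is blind. By Results~\ref{r:never} and~\ref{r:class}, this forces $P=\pm1$ and $p=0$. Sideways translations with steered-wheel odometry are thus the only nonzero pose changes that can be executed exactly, in open loop, without knowing the bias.

\section{Conclusion}
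This report determined when a steering bias can be absorbed by the LiDAR extrinsics in a scan-to-scan measurement, within the operating range~\eqref{eq:range}. Unless speed is measured at the steered wheel or its mirror image, a nonzero reading leaves finitely many biases, and hiding the bias to accuracy $\varepsilon$ during a unit translation costs a distance of order $\log(1/\varepsilon)$. At the steered wheel the ambiguity can be exact. It occurs precisely when the odometer curve is closed and has the Helmholtz mean value property with a nonzero constant, and the least number of gear changes for which this can happen is three.

Finite combinations of straight segments and arcs never show the exact ambiguity, although they can approximate it exponentially well. When a calibration trajectory reverses between scans, the presence of different curvatures therefore gives no guarantee that the bias is well determined.

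The results assume exact kinematics, a constant bias and a known wheelbase. They concern readings at the ends of a maneuver, as in keyframe-based or stop-and-scan calibration, and are compatible with the rank test of~\cite{mishra} for continuously available readings. The four-stroke maneuver is obtained perturbatively, and the largest displacement attainable with three gear changes has not been determined.

\end{document}
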